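# Time Lower Bounds for Linear Programs Under a Polynomial Monotonic Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast an explicitly given linear program with an additional constraint $\varphi(g(x))\le1$ can be solved to tolerance $\varepsilon$ in the objective and the constraint. Here $g$ is affine and positive, and $\varphi$ is a fixed polynomial in $m$ variables with positive coefficients. Under the Strong Exponential Time Hypothesis, two ranks of $\varphi$ govern the answer. If $g$ takes values in a fixed box where the surface $\varphi=1$ has nonzero principal curvatures, the optimal exponent of $1/\varepsilon$ is exactly $r/2$, where $r$ counts the nonconvex curvature directions. If $\varepsilon$ is fixed and the range of $g$ is unrestricted, a polyblock with $O(N^d)$ vertices suffices for inputs of length $N$, where $d$ depends only on the exponents in $\varphi$. For $d\ge2$, no algorithm then runs in time $O(N^\beta)$ with $\beta<d$. For a product of $m$ factors both ranks equal $m-1$, the two lower bounds multiply, and reaching a tolerance of one percent is W[2]-hard with parameter $m$.

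**Key words:** Monotonic constraint; Multiplicative constraint; Polyblock approximation; Conditional lower bounds; Parameterized complexity

## 1. Introduction

Many global optimization problems are nonconvex only through a few functions of the variables, and are solved by searching the space of values of these functions. Tuy and Luc [18] developed such a method for

$$\max\{\langle c,x\rangle\mid x\in D,\ \varphi(g(x))\le1\},\tag{Q}$$

where $D$ is compact and convex, $g=(g_1,\dots,g_m)$ is convex and positive, and $\varphi$ is increasing and lower semi-continuous. They approximate the set $\{\varphi\le1\}$ by *polyblocks*, i.e. finite unions of boxes $[0,y]$, and solve at each vertex $y$ the subproblem

$$\max\{\langle c,x\rangle\mid x\in D,\ g(x)\le y\}.\tag{1}$$

The method treats all increasing functions alike. It was tested on linear programs with $\varphi(y)=y_1\cdots y_m$ at a tolerance of one percent. The authors found that the effort was governed mainly by $m$, while the size of the program affected only the cost of (1).

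This raises three questions. How much faster can another method be? Is $m$ the right measure of the difficulty of a monotonic constraint? Can the weak dependence on the size of the program be guaranteed?

For fixed $m$, geometric grids give approximation schemes whose running time is polynomial in the input length $N$ and in $1/\varepsilon$, with degree growing linearly in $m$ [3, 10, 11]. Vavasis [19] obtained the dependence $\varepsilon^{-k/2}$ for quadratic programs with $k$ negative eigenvalues. Rashwan [14] recently gave iteration bounds for a relaxed polyblock algorithm.

In the opposite direction, Pardalos and Vavasis [12] proved that quadratic programming with one negative eigenvalue is NP-hard, and Matsui [9] did the same for the product of two positive linear functions. These results do not identify the exponent of $1/\varepsilon$ or of $N$. Lower bounds for approximating a curved surface by polyhedra do not identify them either, because an algorithm which reads the data need not build such an approximation.

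We take $D$ polyhedral, $g$ affine, and $\varphi$ a polynomial with positive coefficients. We attach to $\varphi$ a *curvature rank* $r$ and a *logarithmic rank* $d$, and prove the following under the Strong Exponential Time Hypothesis (SETH).

1. If $g(D)$ lies in a fixed box, the exponent of $1/\varepsilon$ is at least $r/2$, whatever polynomial in $N$ is allowed. This exponent is attained when the curvatures do not vanish, or when $r=m-1$.
2. At a fixed tolerance, with no restriction on the range of $g$, $O(N^d)$ subproblems (1) suffice. If $d\ge2$, no algorithm takes time $O(N^\beta)$ with $\beta<d$. In this regime polyblocks are optimal up to the cost of one linear program.
3. For the product, $O((N/\sqrt\varepsilon)^{m-1})$ linear programs suffice. Time $O((N/\sqrt\varepsilon)^\beta)$ with $\beta<m-1$ is impossible, even if $1/\varepsilon$ is tied to any fixed positive rational power of $N$.

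For the product we also exclude time $f(m)N^{O(1)}$ at a tolerance of one percent, unless $\mathrm{FPT}=\mathrm W[2]$.

The lower bounds are the main contribution, and we know of no earlier bounds that determine these exponents. The algorithms adapt known ideas and are included to show sharpness.

Section 2 defines the ranks and reduces the lower bounds to the construction of certain polytopes. Section 3 constructs them. Section 4 gives the algorithms, and Section 5 the lower bounds. Remarks and examples follow in Sections 6 and 7.

## 2. Preliminary Transformations

From now on $D$ is a rational polytope given by linear inequalities, and $g$ is a rational affine map, positive on $D$. The input is the list of nonzero coefficients of $c$, $D$ and $g$, with their positions. Its length in bits is $N$. We assume that

$$\varphi(y)=\sum_{\alpha\in\Omega}\varphi_\alpha y^\alpha,\tag{2}$$

where $\Omega\subset\mathbb Z^m_+\setminus\{0\}$ is finite, the $\varphi_\alpha$ are positive rationals, and every variable occurs. All first partial derivatives of $\varphi$ are then positive for $y>0$. Unless stated otherwise, $\varphi$ is fixed and constants may depend on it.

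For rational $\varepsilon\in(0,1/4]$ put

$$v(\varepsilon)=\sup\{\langle c,x\rangle\mid x\in D,\ \varphi(g(x))\le1-\varepsilon\}.$$

An *$\varepsilon$-solution* is a feasible point $\bar x$ of (Q) with $\langle c,\bar x\rangle\ge v(\varepsilon)-\varepsilon$. If $v(\varepsilon)=-\infty$, an algorithm may report this instead. Similar notions are used in [14, 17]. Every $\varepsilon$-optimal solution in the sense of [18] is an $\varepsilon$-solution, so our lower bounds apply to that notion too.

LEMMA 1. *There is an absolute constant $C$ such that $g(D)\subset[2^{-CN},2^{CN}]^m$.*

*Proof.* The extreme values of $g_i$ are attained at vertices of $D$. By Cramer's rule and Hadamard's inequality, they are positive rationals with $O(N)$ bits. □

**The curvature rank.** Let $S=\{y>0\mid\varphi(y)=1\}$. For $y\in S$, let $H(y)$ be the restriction of the quadratic form $\nabla^2\varphi(y)$ to the tangent space of $S$. Fix a rational box $[a,b]$, $0<a<b$, whose interior meets $S$. Define

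- $r$ as the largest number of negative eigenvalues of $H(y)$ for $y\in S\cap(a,b)$;
- $\bar r$ as the largest number of nonpositive eigenvalues of $H(y)$ for $y\in S\cap[a,b]$.

Then $r\le\bar r\le m-1$. Each $y\in S\cap[a,b]$ is a limit of points of $S\cap(a,b)$. Indeed, moving from $y$ towards $a$ or towards $b$ and then perturbing gives nearby interior points with $\varphi<1$ and with $\varphi>1$. Hence $r=\bar r$ whenever $H(y)$ is nonsingular throughout $S\cap[a,b]$.

**The logarithmic rank.** Consider the cone

$$T=\{u\in\mathbb R^m\mid\langle\alpha,u\rangle\le0\ \ \forall\alpha\in\Omega\}.$$

A point $u\in T$ is maximal in the componentwise order if and only if each index $i$ has some $\alpha\in\Omega$ with $\alpha_i>0$ and $\langle\alpha,u\rangle=0$. The maximal points therefore form a union of faces of $T$, which contains $0$. Let $d$ be the largest dimension of these faces.

**Hypotheses.** We use SETH [6] only through the following consequence: for no $\delta>0$ can satisfiability of CNF formulas with $\nu$ variables and $\ell$ clauses be decided in time $2^{(1-\delta)\nu}(\nu+\ell)^{O(1)}$.

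We also use two facts about deciding whether a graph on $K$ vertices has a dominating set of size at most $p$. This problem is W[2]-hard with parameter $p$ [2]. Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $f(p)K^{o(p)}$ for any computable $f$ [1].

**Encodings.** Let $A_1,\dots,A_p$ be finite alphabets. A *word* is an element of $A_1\times\dots\times A_p$. A *clause* is a tuple $(S_1,\dots,S_p)$ with $S_i\subset A_i$. A word $(k_1,\dots,k_p)$ satisfies the clause if $k_i\in S_i$ for some $i$.

A CNF formula takes this form when its variables are split into blocks of sizes at most $\log_2|A_i|$, and each letter is read as an assignment to its block, as in [13]. The dominating set problem also takes this form. Each $A_i$ is the vertex set, and each vertex gives a clause in which every $S_i$ is its closed neighbourhood.

For a probability vector $\lambda$ write $\mu(\lambda)=1-\max_k\lambda(k)$.

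An *$\varepsilon$-encoding* of $A_1,\dots,A_p$ is a rational polytope $P$ with a positive rational affine map $g:P\to\mathbb R^m$. The coordinates of $P$ include probability vectors $\lambda_i$ on $A_i$, and we require:

(a) for every word, $P$ has a point at which the $\lambda_i$ are the point masses of its letters and $\varphi(g)\le1-\varepsilon$;

(b) every point of $P$ with $\varphi(g)\le1+\varepsilon$ satisfies $\sum_i\mu(\lambda_i)\le1/2$.

An $\varepsilon$-encoding is also an $\varepsilon'$-encoding for $\varepsilon'<\varepsilon$.

PROPOSITION 1. *Given an $\varepsilon$-encoding and a family of clauses, form the instance of* (Q) *which maximizes a new variable $\sigma\in[0,1]$ subject to the constraints of $P$, to $\varphi(g)\le1$, and to*

$$\sum_{i=1}^p\ \sum_{k\in S_i}\lambda_i(k)\ge\sigma\qquad\text{for each clause }(S_1,\dots,S_p).\tag{3}$$

*Then $v(\varepsilon)\ge0$. Every $\varepsilon$-solution has $\sigma\ge3/4$ if some word satisfies all the clauses, and $\sigma\le1/2$ otherwise.*

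*Proof.* By (a), any word gives $v(\varepsilon)\ge0$, and a satisfying word gives $v(\varepsilon)=1$.

Suppose there is no satisfying word. At a feasible point, choose a most probable letter for each $\lambda_i$. The resulting word violates some clause. For that clause, (3) and (b) give $\sigma\le\sum_i\mu(\lambda_i)\le1/2$. □

## 3. Basic Properties

We construct two kinds of encodings. The first stores a word in the digits of $g$, and the second in its orders of magnitude.

### 3.1. Encoding by digits

Positional notation with linearized products is the device of [9, 12]. To obtain the exact exponent we must waste only a small fraction of the digits, and we must follow the surface $S$ to high order. For the latter we use locally consistent distributions, as in Sherali and Adams [16].

Fix integers $k\ge3$, $q\ge2$, $\Gamma\ge2$ and a number $0<\rho\le1$. Put

$$A=\{0,\dots,q-1\}^r,\qquad B=\Gamma q,\qquad\eta_i=\rho B^{-i}\quad(i=1,\dots,p).$$

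Let $P$ be the polytope of families $(\lambda_J)$, indexed by the nonempty sets $J\subset\{1,\dots,p\}$ with $|J|\le k$, such that $\lambda_J$ is a probability vector on $A^J$ and $\lambda_{J'}$ is its marginal whenever $J'\subset J$. Write $\lambda_i=\lambda_{\{i\}}$.

Let $X_i\in\mathbb R^r$ denote $\eta_i$ times the $i$th letter. Then $X_1+\dots+X_p\in[0,\rho]^r$.

A point of $P$ defines a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $k$ in $X_1,\dots,X_p$. It fixes constants, and maps a monomial involving the blocks in $J$ to its expectation under $\lambda_J$. By consistency, $\tilde{\mathbb E}$ is a true expectation on any such polynomial involving at most $k$ blocks.

The $\lambda_J$ need not come from one joint distribution. Nevertheless a strict form of Jensen's inequality holds.

LEMMA 2. *Let $f$ be a polynomial of degree at most $k$ on $\mathbb R^r$, whose coefficients have absolute sum at most $\Lambda$. Suppose that $\nabla^2f\succeq2\kappa I$ on $[0,\rho]^r$, with $\kappa>0$, and that $\Gamma\ge8\cdot3^k\Lambda/\kappa$. Put*

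$$t=\tilde{\mathbb E}\sum_iX_i,\qquad s=\tilde{\mathbb E}f\Big(\sum_iX_i\Big).$$

*Then, at every point of $P$,*

$$s\ge f(t)+\frac\kappa4\,\eta_p^2\sum_{i=1}^p\mu(\lambda_i).\tag{4}$$

*Proof.* Put

$$t_i=\sum_{l\le i}\tilde{\mathbb E}X_l,\qquad Y_i=X_i-\tilde{\mathbb E}X_i,\qquad Z_i=\sum_{l>i}X_l,\qquad V_i=\mathbb E|Y_i|^2,$$

where $|\cdot|$ is the Euclidean norm. Let $X_i,X_i'$ be independent with the law given by $\lambda_i$. Distinct values are at distance at least $\eta_i$, and $\mathbb E|X_i-X_i'|^2=2V_i$. Hence

$$\mathbb E|Y_i|\le\mathbb E|X_i-X_i'|\le\frac{2V_i}{\eta_i},\qquad 2V_i\ge\eta_i^2\Pr(X_i\ne X_i')\ge\eta_i^2\mu(\lambda_i).\tag{5}$$

Since $t_i+Y_i+Z_i=t_{i-1}+Z_{i-1}$, we have the telescoping sum

$$s-f(t)=\sum_{i=1}^p\tilde{\mathbb E}\big[f(t_i+Y_i+Z_i)-f(t_i+Z_i)\big].\tag{6}$$

Write the $i$th bracket as

$$f(t_i+Y_i)-f(t_i)+R_i(Y_i,Z_i).$$

Here $R_i(Y,Z)$ consists of those monomials of $f(t_i+Y+Z)$ which contain both a coordinate of $Y$ and a coordinate of $Z$. Its coefficients have absolute sum at most $3^k\Lambda$.

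The difference $f(t_i+Y_i)-f(t_i)$ involves only block $i$. By strong convexity, its expectation is at least $\kappa V_i$.

Now take a monomial of $R_i$, substitute $Z_i=\sum_{l>i}X_l$, and expand. Each resulting product involves at most $k$ blocks, so $\tilde{\mathbb E}$ acts on it as a true expectation. Bound one $Y$-factor by $|Y_i|$, the other $Y$-factors by $1$, and each coordinate of $X_l$ by $q\eta_l$. There is at least one $Z$-factor, and

$$\sum_{l>i}q\eta_l\le\frac{q\eta_i}{B-1}\le\frac{2\eta_i}\Gamma\le1.$$

Using (5), we obtain

$$|\tilde{\mathbb E}R_i|\le3^k\Lambda\cdot\frac{2V_i}{\eta_i}\cdot\frac{2\eta_i}\Gamma\le\frac\kappa2V_i.$$

Thus the $i$th term of (6) is at least $\kappa V_i/2$. The second part of (5) gives (4). □

The factor $\Gamma$ depends on neither $q$ nor $p$. This is what makes the loss of digits negligible for large $q$.

PROPOSITION 2. *Suppose $r\ge1$ and let $\delta>0$. There is an alphabet $A$, with $|A|\ge2$ a power of two, such that for all large $p$ one can construct in time $p^{O(1)}$ an $\varepsilon$-encoding of $p$ copies of $A$ with*

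$$\varepsilon^{-r/2}=O\big(|A|^{(1+\delta)p}\big).\tag{7}$$

*Moreover, $g(P)\subset[a,b]$, $\varphi(g)\ge0.99$ on $P$, and* (b) *holds with $1/4$ in place of $1/2$.*

*Proof.* Take $y^0\in S\cap(a,b)$ such that $H(y^0)$ has $r$ negative eigenvalues. Near $y^0$, the surface $S$ is the graph of an analytic function $y_m=\Psi(y_1,\dots,y_{m-1})$. After a small move along $S$, we may assume that $y^0=(z,\Psi(z))$ with $z$ rational.

For $v\in\mathbb R^{m-1}$, let $\hat v=(v,\langle\nabla\Psi(z),v\rangle)$ be the corresponding tangent vector. Differentiating the equation of the graph twice gives

$$\hat v^T\nabla^2\varphi(y^0)\hat v+\partial_m\varphi(y^0)\,v^T\nabla^2\Psi(z)v=0.$$

So there is a rational $(m-1)\times r$ matrix $M$ such that $\psi(t)=\Psi(z+Mt)$ has a positive definite Hessian at $0$. Each Taylor coefficient of $\psi$ at $0$ is a fixed algebraic number, and can be computed to $O(p)$ bits in time $p^{O(1)}$.

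Choose the constants in the following order.

- Take $k\ge3$ with $k/(k-2)<1+\delta$.
- Take positive rationals $\kappa,\Lambda$ such that every polynomial of degree at most $k$ close enough to the degree $k$ Taylor polynomial of $\psi$ satisfies the hypotheses on $f$ in Lemma 2, for all $\rho$ below a fixed bound.
- Take $\Gamma$ as in Lemma 2.
- Take a power of two $q\ge2$ with $(\Gamma q)^{k/(k-2)}\le q^{1+\delta}$.

Given $p$, put $\rho=B^{-\lceil2p/(k-2)\rceil}$ and $\eta=\eta_p$. Then

$$\rho^{k+1}\le\rho\eta^2,\qquad\eta^{-1}\le Bq^{(1+\delta)p}.\tag{8}$$

Obtain a rational polynomial $f$ by rounding the coefficients of the Taylor polynomial to within $\rho\eta^2$. By (8),

$$|f-\psi|=O(\rho\eta^2)=o(\eta^2)\quad\text{on }[0,\rho]^r\qquad(p\to\infty).$$

The quantities $t$ and $s$ of Lemma 2 are affine functions on $P$. Define

$$g=(z+Mt,\ s-\gamma),\qquad\gamma=\kappa\eta^2/32.$$

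There are $O(p^k)$ variables and constraints, and the coefficients have $O(p)$ bits.

We have $t\in[0,\rho]^r$ and, by expanding the monomials of $f$, $|s-f(0)|\le\Lambda\rho$. Hence $g\to y^0$ uniformly on $P$. For large $p$ this gives $g(P)\subset[a,b]$ and $\varphi(g)\ge0.99$.

For a word, let all the $\lambda_J$ be the corresponding point masses. Then $s=f(t)$, so $g_m\le\psi(t)-\gamma/2$ for large $p$. On the other hand, if $\sum_i\mu(\lambda_i)>1/4$, then (4) gives $s\ge f(t)+2\gamma$, so $g_m\ge\psi(t)+\gamma/2$.

Let $c_0>0$ be a rational lower bound for $\partial_m\varphi$ on $[a,b]$. In the first case $\varphi(g)\le1-c_0\gamma/2$, and in the second $\varphi(g)\ge1+c_0\gamma/2$. So $\varepsilon=c_0\gamma/4$ has the required properties, and (7) follows from (8). □

### 3.2. Encoding by orders of magnitude

The next inequality is again of Jensen type. It allows the weights to be distorted, which will let us combine the two encodings.

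LEMMA 3. *Let $\lambda,\lambda'$ be finitely supported probability vectors on $\mathbb Z$ with $\lambda/4\le\lambda'\le4\lambda$. Let $e$ be the mean of $\lambda$. If $Q\ge2^{100}$, then*

$$\sum_u\lambda'(u)Q^{u-e}\ge1+\frac{\ln Q}{32}\,\mu(\lambda).\tag{9}$$

*Proof.* Expectations refer to $\lambda$. Put $\Delta=\mathbb E(u-e)_+=\mathbb E(u-e)_-$. All integers but at most one are at distance at least $1/2$ from $e$. Hence $\Delta\ge\mu(\lambda)/4$.

Let $h(u)=Q^{u-e}-1$. The left side of (9), minus $1$, is at least $\frac14\mathbb Eh_+-4\mathbb Eh_-$. It suffices to bound this below by $\Delta\ln Q/8$.

Suppose the fractional part of $e$ is at least $1/2$. Then $u<e$ implies $e-u\ge1/2$, so $\mathbb Eh_-\le\Pr(u<e)\le2\Delta$. Also $\mathbb Eh_+\ge\Delta\ln Q$. The bound follows because $\ln Q\ge64$.

Otherwise $u>e$ implies $u-e\ge1/2$. Convexity then gives $\mathbb Eh_+\ge2(\sqrt Q-1)\Delta$, while $\mathbb Eh_-\le\Delta\ln Q$. The bound follows because $(\sqrt Q-1)/2-4\ln Q\ge\ln Q/8$. □

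We shall use sums $\sum_{u=0}^LQ^ux_u$ with $Q$ constant. Their large coefficients need not be written down. The sum equals $z_0$ if we add variables and equations

$$z_L=x_L,\qquad z_u=x_u+Qz_{u+1}\quad(0\le u<L).\tag{10}$$

Negative powers are treated in the same way, with $1/Q$ in place of $Q$.

PROPOSITION 3. *Suppose $d\ge1$. For every $K\ge2$, one can construct a $\frac14$-encoding of $d$ alphabets of size $K$ in time $K(\log K)^{O(1)}$.*

*Proof.* Let $F$ be a $d$-dimensional face of $T$ consisting of maximal points, and let $W$ be its linear span. Let $I$ be the set of $\alpha\in\Omega$ orthogonal to $W$. Take an integer point $u^0$ in the relative interior of $F$. The constraints active at $u^0$ are those in $I$. Since $u^0$ is maximal, every variable occurs in some monomial of $I$.

Renumber the coordinates so that projection onto the first $d$ of them is bijective on $W$. Choose integer vectors $f^1,\dots,f^d\in W$ whose projections are positive multiples of the unit vectors. For a sufficiently large integer constant $C$, all the points

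$$u(k)=CKu^0+\sum_{j=1}^dk_jf^j,\qquad k\in\{0,\dots,K-1\}^d,$$

belong to $F$.

For $j\le d$, the coordinate $u_j(k)$ is an injective function of $k_j$ alone. Let $U_j$ be its set of values, identified with the $j$th alphabet. For $i>d$, let $U_i$ be the smallest interval of integers containing all the $u_i(k)$. All elements of these sets have absolute value $O(K)$.

Let $P$ consist of the probability vectors $\lambda_i$ on $U_i$, $i=1,\dots,m$, whose vector of means $e=(e_1,\dots,e_m)$ lies in $W$. Fix a rational $w>0$ with $\varphi(w)\le3/4$, and put $\pi=\min_{\alpha\in I}\varphi_\alpha w^\alpha$. Fix an integer $Q\ge2^{100}$ with $\ln Q\ge128d/\pi$. Define

$$g_i=w_i\sum_{u\in U_i}\lambda_i(u)Q^u.$$

Using (10), this is described by $O(K)$ coefficients of $O(\log K)$ bits.

For a word $k$, take point masses at the $u_i(k)$. Since $u(k)\in T$,

$$\varphi(g)=\sum_\alpha\varphi_\alpha w^\alpha Q^{\langle\alpha,u(k)\rangle}\le\varphi(w)\le3/4.$$

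This proves (a).

For (b), let $j\le d$ and choose $\alpha\in I$ with $\alpha_j\ge1$. Since $\langle\alpha,e\rangle=0$, Lemma 3 with $\lambda'=\lambda$ gives

$$\varphi(g)\ge\varphi_\alpha w^\alpha\prod_{i=1}^m\Big(\sum_u\lambda_i(u)Q^{u-e_i}\Big)^{\alpha_i}\ge\pi\Big(1+\frac{\ln Q}{32}\mu(\lambda_j)\Big).$$

So $\varphi(g)\le2$ implies $\mu(\lambda_j)\le1/(2d)$ for every $j\le d$. □

For the product, $S$ is the graph of $1/(y_1\cdots y_{m-1})$, whose Hessian is positive definite. The maximal points of $T$ form the hyperplane $\sum_iu_i=0$. Hence $r=\bar r=d=m-1$.

PROPOSITION 4. *Let $\varphi(y)=y_1\cdots y_m$, with $m\ge2$, and let $K\ge2$.*

(i) *A $\frac14$-encoding of $m-1$ alphabets of size $K$ can be constructed in time polynomial in $m$ and $K$.*

(ii) *For fixed $m$, take an $\varepsilon$-encoding from Proposition 2 for the box $[1/2,2]^m$. It can be extended, in time $K(p+\log K)^{O(1)}$, to an $\varepsilon$-encoding of its $p$ alphabets together with $m-1$ further alphabets of size $K$.*

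*Proof.* Start from a polytope $P_0$ with an affine map $w:P_0\to[1/2,2]^m$. Put

$$U_j=\{0,\dots,K-1\}\quad(j<m),\qquad U_m=\{-(m-1)(K-1),\dots,0\}.$$

Adjoin probability vectors $\hat\lambda_i$ on $U_i$ whose means sum to zero. Adjoin also variables $\omega_i(u)$ with

$$\tfrac12\hat\lambda_i(u)\le\omega_i(u)\le2\hat\lambda_i(u),\qquad\sum_u\omega_i(u)=w_i.$$

With $Q=2^{100}$, define $g_i=\sum_u\omega_i(u)Q^u$, again using (10).

Lemma 3 applies to $\hat\lambda_i$ and $\lambda'=\omega_i/w_i$. Since $\ln Q/32\ge2$, multiplying the $m$ inequalities gives

$$\varphi(g)\ge\varphi(w)\Big(1+2\sum_{j<m}\mu(\hat\lambda_j)\Big).\tag{11}$$

For point masses at $k_1,\dots,k_{m-1}$ and $-\sum_jk_j$, the new constraints can be satisfied, and then $\varphi(g)=\varphi(w)$.

For (i), let $P_0$ be a point and $w=(1,\dots,1,3/4)$. Then (a) holds. By (11), $\varphi(g)\le5/4$ implies $\sum_{j<m}\mu(\hat\lambda_j)\le1/3$.

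For (ii), let $(P_0,w)$ be the given encoding. Again (a) holds. Suppose $\varphi(g)\le1+\varepsilon$. Then $\varphi(w)\le1+\varepsilon$ by (11), so the old alphabets contribute at most $1/4$ to the sum in (b). Since $\varphi(w)\ge0.99$ and $\varepsilon\le1/4$, (11) shows that the new alphabets also contribute at most $1/4$. □

## 4. Solution Methods

The first method is a local version of the subdivision of concave directions in [19]. It uses a standard consequence of the ellipsoid method [4, 15]. A rational polynomial of fixed degree which is convex on a rational polytope can be minimized over it to within $\varepsilon$, by a feasible rational point, in time polynomial in the input length and $\log(1/\varepsilon)$.

PROPOSITION 5. *For instances with $g(D)\subset[a,b]$, an $\varepsilon$-solution can be found in time $\varepsilon^{-\bar r/2}(N+\log(1/\varepsilon))^{O(1)}$.*

*Proof.* Let $y^0\in S\cap[a,b]$. There is an $\bar r\times m$ matrix $M$ such that $\nabla^2\varphi(y^0)$ is positive definite on

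$$\{v\mid\langle\nabla\varphi(y^0),v\rangle=0,\ Mv=0\}.$$

Put $\chi=(\varphi-1)+L(\varphi-1)^2$. At $y^0$, the Hessian of $\chi(y)+L|My|^2$ is

$$\nabla^2\varphi+2L\big(\nabla\varphi\nabla\varphi^T+M^TM\big).$$

It is positive definite for a large integer $L$, and remains so when $M$ is replaced by a nearby rational matrix.

Choose a rational box $U$, with $y^0$ in its interior, on which this function is convex and $L|\varphi-1|\le1/2$. For every $\zeta\in\mathbb R^{\bar r}$, the function

$$\chi_\zeta(y)=\chi(y)+L|My-\zeta|^2$$

is convex on $U$. On $U$, the inequality $\chi_\zeta\le0$ implies $\varphi\le1$.

Conversely, if $y\in U$ and $\varphi(y)\le1-\varepsilon$, then $\chi(y)\le-\varepsilon/2$. Hence $\chi_\zeta(y)\le-\varepsilon/4$ for some $\zeta$ in a rational grid of $O(\varepsilon^{-\bar r/2})$ points.

For each $\zeta$ in the grid, bisect on an objective level $t$. To test $t$, minimize $\chi_\zeta(g(x))$ to within $\varepsilon/4$ over

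$$\{x\in D\mid g(x)\in U,\ \langle c,x\rangle\ge t\}.$$

Accept $t$ if a point with nonpositive value is found. An accepted level supplies a feasible point of (Q). A rejected level exceeds $\langle c,x\rangle$ for every $x\in D$ with $g(x)\in U$ and $\chi_\zeta(g(x))\le-\varepsilon/4$. After $O(N+\log(1/\varepsilon))$ tests, either the lowest level has been rejected, or an accepted and a rejected level differ by at most $\varepsilon$.

Each point of $[a,b]\setminus S$ has a box neighbourhood on which $\varphi<1$, requiring one linear program, or on which $\varphi>1$, requiring none. By compactness, finitely many boxes of the three kinds cover $[a,b]$. They depend only on $\varphi$, $a$ and $b$. The best point found is an $\varepsilon$-solution, and if none is found then $v(\varepsilon)=-\infty$. □

The other two methods use the grid

$$\Xi_J=\{2^e(1+j/J)\mid e\in\mathbb Z,\ j=0,\dots,J-1\}.$$

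Consecutive elements have ratio at most $1+1/J$. The next proposition shows that only a thin part of the usual geometric grid [10, 11] is needed.

PROPOSITION 6. *For fixed $\varepsilon$, one can list the $O(N^d)$ vertices of a polyblock which lies in $\{\varphi\le1\}$ and contains every $y\in g(D)$ with $\varphi(y)\le1-\varepsilon$. Solving* (1) *at these vertices gives an $\varepsilon$-solution or shows that $v(\varepsilon)=-\infty$.*

*Proof.* Take such a point $y$. For $i=1,\dots,m$ in turn, increase $y_i$ until $\varphi$ has grown by $\varepsilon/(2m)$. Then round every coordinate up to $\Xi_J$, where the constant $J$ satisfies

$$(1-\varepsilon/2)(1+1/J)^{\deg\varphi}\le1.$$

The resulting point $z$ satisfies $z\ge y$ and $\varphi(z)\le1$.

Let $I$ be the set of $\alpha$ with $\varphi_\alpha z^\alpha\ge\varepsilon/(2m|\Omega|)$. By construction, every variable occurs in a monomial of $I$. For $u=(\log_2z_i)_i$ and a constant $C$, we have

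$$\langle\alpha,u\rangle\le C\quad(\alpha\in\Omega),\qquad\langle\alpha,u\rangle\ge-C\quad(\alpha\in I).\tag{12}$$

By Hoffman's bound [5], the distance to the solution set of a fixed consistent linear system is at most a constant times the largest violation. So $u$ is at bounded distance from the face

$$\{u'\in T\mid\langle\alpha,u'\rangle=0\ \ \forall\alpha\in I\}.$$

This face consists of maximal points, and hence has dimension at most $d$. Lemma 1 gives $u_i\ge-O(N)$ for all $i$, and then (12) gives $u_i\le O(N)$.

There are $O(N^d)$ points of $\Xi_J^m$ whose logarithm has norm $O(N)$ and lies at bounded distance from the span of one of these faces. They can be listed by running through coordinates which parametrize each span. Keep those with $\varphi\le1$ as the vertices. □

The last method discretizes the parametrization of a product used in [8].

PROPOSITION 7. *For $\varphi(y)=y_1\cdots y_m$ with $m$ fixed, an $\varepsilon$-solution can be found by solving $O((N/\sqrt\varepsilon)^{m-1})$ linear programs of length $(N+\log(1/\varepsilon))^{O(1)}$.*

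*Proof.* If $\xi>0$ and $\prod_i\xi_i=1$, then $\langle\xi,y\rangle\le m$ implies $\varphi(y)\le1$ for $y>0$, by the inequality of the means.

Conversely, let $y\in g(D)$ satisfy $\varphi(y)\le1-\varepsilon$. Its geometric mean $G$ is at most $1-\varepsilon/m$. Put $J=\lceil m/\sqrt\varepsilon\,\rceil$. For $j<m$, obtain $\xi_j$ by rounding $G/y_j$ up to $\Xi_J$. Put $\xi_m=1/\prod_{j<m}\xi_j$.

The numbers $u_i=\ln(\xi_iy_i/G)$ sum to zero, and $0\le u_j\le1/J$ for $j<m$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$\langle\xi,y\rangle\le mG\Big(1+\frac{m-1}{J^2}\Big)\le m\Big(1-\frac\varepsilon m\Big)\Big(1+\frac\varepsilon m\Big)\le m.$$

By Lemma 1, each $\xi_j$, $j<m$, has $O(NJ)$ possible values. For every resulting $\xi$, maximize $\langle c,x\rangle$ over $\{x\in D\mid\langle\xi,g(x)\rangle\le m\}$, and keep the best point. □

## 5. Lower Bounds

THEOREM 1. *Assume SETH. Fix a polynomial* (2) *and a box $[a,b]$ with curvature rank $r\ge1$. For no $\beta<r/2$ can $\varepsilon$-solutions of all instances with $g(D)\subset[a,b]$ be found in time*

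$$\varepsilon^{-\beta}(N+\log(1/\varepsilon))^{O(1)}.$$

*If $r=\bar r$, the least possible exponent is exactly $r/2$. This holds in particular if $r=m-1$, or if $H(y)$ is nonsingular on $S\cap[a,b]$.*

*Proof.* We may assume $\beta>0$. Choose $\delta>0$ with $2\beta(1+\delta)/r<1$, and take $A$ from Proposition 2.

Given a formula with $\nu$ variables and $\ell$ clauses, put $p=\lceil\nu/\log_2|A|\rceil$. Propositions 1 and 2 give, in polynomial time, an instance of length $(\nu+\ell)^{O(1)}$ whose $\varepsilon$-solutions decide satisfiability. By (7), the supposed algorithm finds one in time

$$2^{2\beta(1+\delta)\nu/r}(\nu+\ell)^{O(1)}.$$

This contradicts SETH. The remaining assertions follow from Proposition 5. □

THEOREM 2. *Fix a rational $\varepsilon\in(0,1/4]$, and place no restriction on the range of the positive map $g$.*

(i) *Assume SETH, and fix a polynomial* (2) *with logarithmic rank $d\ge2$. For no $\beta<d$ can $\varepsilon$-solutions be found in time $O(N^\beta)$.*

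(ii) *Let $\varphi(y)=y_1\cdots y_m$, with $m$ part of the input. Finding an $\varepsilon$-solution is* W[2]*-hard with parameter $m$. Under ETH, it cannot be done in time $f(m)N^{o(m)}$ for any computable $f$.*

*Proof.* For (i), split the variables of a formula into $d$ blocks and put $K=2^{\lceil\nu/d\rceil}$. Propositions 1 and 3 give an instance whose length and construction time are at most $2^{\nu/d}(\nu+\ell)^{O(1)}$. The supposed algorithm would decide satisfiability in time

$$2^{\max(1,\beta)\nu/d}(\nu+\ell)^{O(1)},$$

contradicting SETH.

For (ii), apply Propositions 1 and 4(i) to the dominating set problem, with $m=p+1$. The instance is constructed in time polynomial in $m$ and the size of the graph, with degree independent of $m$. Both assertions follow from the facts quoted in Section 2. □

Theorems 1 and 2 alone would allow the costs of accuracy and size to be additive. For the product they are multiplicative.

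THEOREM 3. *Assume SETH. Fix $m\ge2$ and a rational $\tau>0$, and let $\varphi(y)=y_1\cdots y_m$. For no $\beta<m-1$ can $\varepsilon$-solutions with $\varepsilon=1/\lceil N^\tau\rceil$ be found, for all large $N$, in time $O((N/\sqrt\varepsilon)^\beta)$.*

*Proof.* Put $r=m-1$. We may assume $\beta>0$. Choose a rational $\delta>0$ with $(1+2\delta)\beta<r$, and put

$$\tau'=\frac{\tau}{2(1+2\delta)}.$$

Take $A$ from Proposition 2 for the box $[1/2,2]^m$.

Given a formula with $\nu$ variables and $\ell$ clauses, put

$$j=\Big\lceil\frac{\nu}{r(1+\tau')}\Big\rceil,\qquad K=2^j,\qquad p=\Big\lceil\frac{rj\tau'}{\log_2|A|}\Big\rceil.$$

Proposition 4(ii) gives an $\varepsilon_1$-encoding of $r$ alphabets of size $K$ and $p$ copies of $A$. Together they accommodate $rj+p\log_2|A|\ge\nu$ variables.

The instance of Proposition 1 has length $N\ge K$. Its length and construction time are at most $K(\nu+\ell)^{O(1)}$. By (7),

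$$\varepsilon_1^{-r/2}=O\big(K^{(1+\delta)r\tau'}\big)=o\big(K^{r\tau/2}\big).$$

So $\varepsilon_1\ge K^{-\tau}\ge\varepsilon$ for large $\nu$, and an $\varepsilon$-solution decides satisfiability.

Finally, $1+\tau/2\le(1+2\delta)(1+\tau')$. Hence

$$N/\sqrt\varepsilon\le K^{1+\tau/2}(\nu+\ell)^{O(1)}\le2^{(1+2\delta)\nu/r}(\nu+\ell)^{O(1)}.$$

Both the construction and the supposed algorithm therefore take time $2^{(1-\delta')\nu}(\nu+\ell)^{O(1)}$ for some $\delta'>0$. This contradicts SETH. □

## 6. Discussion

(1) The theorems bound total running time, so they cover every use of reoptimization, restarts and vertex deletion. They extend to randomized algorithms under the randomized forms of the hypotheses.

(2) The hardness does not come from finding a feasible point or from insisting on exact feasibility. In Proposition 1 any word supplies a feasible point. By (b), the proofs remain valid if the output may violate the monotonic constraint by $\varepsilon$. The optimal value is either $1$ or at most $1/2$, so the relative tolerance of one percent used in [18] is covered.

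(3) The instances in Theorem 2(ii) belong to the class tested in [18], but their factors vary over many orders of magnitude. When $\varphi$, $\varepsilon$ and a box containing $g(D)$ are fixed, a bounded number of subproblems (1) suffices. The observation in [18] that $m$ governs the effort is thus justified for factors of bounded range. It cannot hold for general data unless $\mathrm{FPT}=\mathrm W[2]$.

(4) Proposition 3 reflects the fact that, on a logarithmic scale, an upward closed convex set can imitate an arbitrary finite union of orthants. This picture is familiar from tropical geometry [7]. It explains why a method using only monotonicity can be optimal in $N$. Note that Proposition 6 concerns a polyblock chosen in advance, and does not bound the iterations of the adaptive algorithm of [18].

(5) Uniform polyblock approximation is not optimal in $\varepsilon$. Since the partial derivatives of $\varphi$ are bounded below for $y\ge a$, a box $[0,z]\subset\{\varphi\le1\}$ meets $\{\varphi=1-\varepsilon\}\cap[a,b]$ in a set of diameter $O(\varepsilon)$. Covering that surface therefore takes at least a constant times $\varepsilon^{-(m-1)}$ boxes. The exponent in Proposition 5 is at most half as large.

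## 7. Illustrative Examples

All lower bounds in this section assume SETH.

EXAMPLE 1. For $\varphi(y)=y_1\cdots y_m$ we have $r=\bar r=d=m-1$. With two factors of bounded range, the optimal exponent of $1/\varepsilon$ is $1/2$. With ten factors, the largest number tested in [18], it is $9/2$. With ten factors of unrestricted range and $\varepsilon=0.01$, $O(N^9)$ subproblems suffice, and time $O(N^{8.99})$ is impossible.

The next two examples are quadratic forms $\varphi(y)=\frac12y^TMy$. The tangent space at $y\in S$ is the $M$-orthogonal complement of $y$, and $y^TMy=2>0$. Hence $H(y)$ has the inertia of $M$ with one positive eigenvalue removed.

EXAMPLE 2. Let $m$ be even and $\varphi(y)=y_1y_2+y_3y_4+\dots+y_{m-1}y_m$. Then $M$ has $m/2$ eigenvalues of each sign, so $r=\bar r=m/2$. A point of $T$ is maximal exactly when $u_{2i-1}+u_{2i}=0$ for all $i$, so $d=m/2$. The optimal exponent of $1/\varepsilon$ in a fixed box is $m/4$.

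EXAMPLE 3. Let $m\ge2$ and $\varphi(y)=\sum_{i<j}y_iy_j$. Then $M$ has one positive and $m-1$ negative eigenvalues, so $r=\bar r=m-1$.

A maximal point of $T$ has largest coordinate $t\ge0$. If $t>0$, all other coordinates are at most $-t$, and maximality forces equality. If $t=0$, the point is $0$. Hence $d=1$.

This constraint is as hard as the product with respect to accuracy. Yet for each fixed $m$ and $\varepsilon$, it needs only $O(N)$ subproblems, whatever the range of $g$.

## 8. Conclusion

For linear programs under a monotonic constraint of the form (2), the cost of accuracy and the cost of input size are governed by different ranks. Under SETH, the curvature rank gives the exact exponent of $1/\varepsilon$ in a fixed box whenever $r=\bar r$. The logarithmic rank gives the exponent of $N$ at fixed tolerance, up to the cost of one linear program. We have not removed that last factor, nor determined the exponent when $r<\bar r$, in which case it lies between $r/2$ and $\bar r/2$.
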